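\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\EE}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\T}{\top}
\newcommand{\op}{{\rm op}}
\newcommand{\bA}{\mathbf A}
\newcommand{\Ab}{\bar{\mathbf A}}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
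\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\Lam}{\mathbf\Lambda}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\Sh}{\widehat{\mathbf\Sigma}}
\newcommand{\Om}{\mathbf\Omega}
\newcommand{\Gam}{\mathbf\Gamma}
\newcommand{\Th}{\mathbf\Theta}
\DeclareMathOperator{\row}{row}

\title{A short proof of the error rate of PCA with deflation varimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis (PCA) followed by a varimax rotation is a classical way of
estimating the loadings of a factor model. Bing, He, Jin and Zhang introduced a variant
that finds the rotation one column at a time by gradient steps. Their main theorem is a
finite sample bound on the error of the resulting estimator.

We give a short, self-contained proof of that theorem, for the same estimator and under a
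weaker condition on the initialization. One inequality for a ratio of coordinates replaces
the analysis of both the optimization landscape and the iterates. One scalar moment bound
gives all the concentration of fourth moments that is needed. The error of PCA is
controlled by the rotation invariance of the noise, which also repairs a step of the
original argument. The improved rate for isotropic noise follows in a few more lines.
\end{abstract}

\section{Introduction}

In vintage factor analysis, the data are first compressed to a few components, which are
then rotated so that each can be read as one factor. We consider the model
\begin{equation}\label{model}
X=\Lam Z+E,
\end{equation}
in which only $X\in\R^p$ is observed. The factor $Z\in\R^r$ has independent leptokurtic
entries, and the Gaussian noise $E$ is independent of $Z$. The task is to estimate the
$p\times r$ matrix $\Lam$, up to the order and signs of its columns, from $n$ independent
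copies of $X$. These are the columns of $\bX=\Lam\bZ+\bE$.

Bing, He, Jin and Zhang \cite{BHJZ} proposed an estimator $\widehat{\Lam}$ called
\emph{PCA with deflation varimax}. Their main result (Theorems 3--5 of \cite{BHJZ}; all
references to that paper are to its arXiv version) states that, from suitable initial
points,
\begin{equation}\label{rate_intro}
\|\widehat{\Lam}-\Lam\bP\|_F\lesssim
\sqrt{r^2\log n\over n}+\sqrt{\epsilon^2pr\log n\over n}+\epsilon^2\sqrt r
\end{equation}
with high probability. Here $\bP$ is a signed permutation matrix and $\epsilon^2$ is the
noise-to-signal ratio. The number of factors may grow with $n$, and $p$ may exceed $n$.
The proof in \cite{BHJZ} passes through more than fifteen lemmas. The purpose of this
paper is to give a simpler one.

\subsection{Related literature}

{\em Factor rotation.} The varimax criterion is due to Kaiser \cite{Kaiser}, and Rohe and
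Zeng \cite{RZ} proved that its global maximizer is consistent. The only proof of
\eqref{rate_intro} that we know of is the one in \cite{BHJZ}. We keep three of its
devices: H\"older's inequality to remove the PCA error from the gradient, the combination
of a pointwise and a uniform gradient bound, and the triangle inequality for the final
orthogonalization.

\medskip\noindent
{\em Independent component analysis and power iterations.} It is known that gradient steps
for the kurtosis are shifted power iterations \cite{RK,KM}. Ratios of coordinates are the
usual tool for the unshifted iteration \cite{HO,AGHKT}. Gilboa, Buchanan and Wright
\cite{GBW} follow the ratio of the two largest coordinates along gradient descent for
dictionary learning. Auddy and Yuan \cite{AY1,AY2} show that, from a warm start, the error
of power iteration is governed by the perturbation in the true directions rather than by
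its operator norm. Our Lemma~\ref{lem_iter} combines these ideas.

\medskip\noindent
{\em Singular vectors and fourth moments.} Under Gaussian noise, the part of a sample
singular vector orthogonal to the signal has a uniformly distributed direction. This was
used by Paul \cite{Paul} and by L\"offler, Zhang and Zhou \cite{LZZ}. We pair it with the
classical phenomenon that the $\ell_2$ and $\ell_4$ norms are equivalent, after scaling,
on random subspaces of $\R^n$ of dimension up to $\sqrt n$ \cite{FLM}. Our moment bounds
are not new. More general ones are in \cite{Latala,ACS}, and we prove the elementary case
that we need.

\subsection{Our contributions}

The first contribution is a direct analysis of the iterates. Let $\rho$ be the norm of the
unwanted coordinates of an iterate, divided by the wanted coordinate. We show in
\eqref{key} that after one step, $\rho$ is at most a weighted average of its old value and
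a noise level. This holds for both the $\ell_2$ and the $\ell_\infty$ norm, and it yields
the invariance of the basin, the speed of convergence and the final accuracy. No
classification of stationary points is needed. If the initial point has correlation $\mu$
with the target and a lead $\nu<\mu$ over the other directions, we tolerate perturbations
of order $\mu^2\nu$, where \cite{BHJZ} requires $\mu\nu^2$.

The second contribution is a short treatment of PCA. Two matrix products align the sample
loadings with $\Lam$, without a $\sin\Theta$ theorem. Rotation invariance then turns an
operator norm bound on the PCA error into the $\ell_4$ bound that the rotation step needs.
This covers a term that is omitted in \cite{BHJZ}; see Remark~\ref{rem_PCs}.

Third, a single scalar inequality replaces the truncations, the Kronecker products, and
the vector Bernstein, matrix Bernstein and Hanson--Wright inequalities used in
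\cite{BHJZ}. Beyond elementary facts, we quote only the textbook bound for sample
covariance matrices (Lemma~\ref{lem_cov}). The minimax lower bound and the two
initialization schemes of \cite[Theorems 6--8]{BHJZ} are separate results, which we
neither use nor reprove.

Sections~\ref{sec_method} and \ref{sec_ass} recall the estimator and the assumptions.
Section~\ref{sec_theory} states the guarantees, and Section~\ref{sec_ext} treats isotropic
noise. Complete proofs are in the appendix.

\subsection{Notations}

The unit sphere of $\R^r$ is $\Sp^r$, and $e_1,\dots,e_r$ is the standard basis. We put
$P_{\Sp^r}(v)=v/\|v\|_2$ and $\bP_q^\perp=\bI_r-qq^\T$, and $q^{\circ3}$ is the entrywise
cube of $q$. A matrix $\bM$ has columns $M_j$, row space $\row(\bM)$ and pseudoinverse
$\bM^+$, which equals $(\bM^\T\bM)^{-1}\bM^\T$ when the columns are independent. The
positive constants $c,C$ depend only on $\gamma_z,\kappa_0,c_\Lambda$ of
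Section~\ref{sec_ass}. We write $a\lesssim b$ for $a\le Cb$, and $\cO(b)$ for a scalar,
vector or matrix of operator norm at most $Cb$. Throughout, $n\ge3$.

\section{Methodology}\label{sec_method}

We recall the procedure of \cite{BHJZ}. Let $d_1\ge\dots\ge d_p$ be the eigenvalues of
$\Sh=\bX\bX^\T/n$, and let $\bD={\rm diag}(d_1,\dots,d_r)$. Let $\bV\in\R^{p\times r}$
hold corresponding orthonormal eigenvectors, chosen by a fixed measurable rule. The
unrotated loadings and the principal components are
\[
\bB=\bV\bD^{1/2},\qquad \bU=\bB^+\bX=\bD^{-1/2}\bV^\T\bX .
\]
Deflation varimax seeks maximizers of $\|\bU^\T q\|_4^4/(12n)$ on $\Sp^r$ by the iteration
\begin{equation}\label{PGD}
q^{(\ell+1)}=P_{\Sp^r}\Bigl(q^{(\ell)}+\gamma\,\bP^\perp_{q^{(\ell)}}\,
g(q^{(\ell)};\bU)\Bigr),
\qquad g(q;\bU)={1\over3n}\sum_{t=1}^n(q^\T U_t)^3U_t .
\end{equation}
It is run from $r$ initial points, and the outputs form the columns of $\widehat{\bQ}$.
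With $\check{\bQ}$ an orthogonal matrix nearest to $\widehat{\bQ}$ in Frobenius norm, the
estimator is
\[
\widehat{\Lam}=\bB\check{\bQ}/\|\bB\|_\op .
\]

\section{Assumptions}\label{sec_ass}

The following conditions are those of \cite{BHJZ}. They are in force in every theorem.

\begin{assumption}
The entries of $Z$ are independent and centered, with $\EE Z_j^2=\sigma^2$ and
$\EE Z_j^4=3(1+\kappa)\sigma^4$, where $\kappa\ge\kappa_0>0$. Moreover,
$\EE\exp(tZ_j/\sigma)\le\exp(t^2\gamma_z^2/2)$ for all real $t$.
\end{assumption}

\begin{assumption}
The singular values of $\Lam$ satisfy
$1=\sigma_1(\Lam)\ge\sigma_r(\Lam)\ge c_\Lambda>0$.
\end{assumption}

\begin{assumption}
The noise has law $\mathcal N_p(0,\sigma^2\epsilon^2\Sig_E)$, where $\|\Sig_E\|_\op=1$.
\end{assumption}

Rescaling the data changes neither $\bU$ nor $\widehat{\Lam}$, so we set $\sigma=1$.

\section{Theoretical guarantees}\label{sec_theory}

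We treat the principal components, the rotation and the loading matrix in turn. The bounds
involve the sequences
\[
\omega_n=\sqrt{r\log n\over n}+\sqrt{\epsilon^2p\log n\over n},\qquad
\delta_n=\omega_n+\epsilon^2,\qquad \eta_n=\sqrt{r^2\log n\over n}.
\]

\subsection{Theoretical guarantees on the principal components}

If $\Lam$ were known, one would predict the factors by
\[
\bY=\Lam^+\bX=\bZ+\Lam^+\bE .
\]
The columns of $\bY$ are i.i.d., with covariance
$\Sig_Y=\bI_r+\epsilon^2\Lam^+\Sig_E(\Lam^+)^\T=\bI_r+\cO(\epsilon^2)$. Let $\Ab$ be the
orthogonal factor in the polar decomposition of $(\Lam^+\bB)^\T$. The first theorem says
that this rotation carries $\bB$ close to $\Lam$ and $\bU$ close to $\bY$.

\begin{theorem}\label{thm_PCs}
Suppose that $\eta_n+\delta_n\le c$ for a small enough $c$, and put
$\Om=\Ab^\T\bU-\bY$. With probability at least $1-5n^{-2}$,
\[
\|\bB\Ab-\Lam\|_\op\lesssim\delta_n,\qquad
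\sup_{q\in\Sp^r}\|\Om^\T q\|_4\lesssim\delta_n\,n^{1/4}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app_PCs}.
\end{proof}

\begin{remark}[Comparison with the original decomposition]\label{rem_PCs}
Let $\Lam=\bL\bS\bA$ be the singular value decomposition. The proof of
\cite[Theorem 1]{BHJZ} picks an orthogonal $\bR$ with $\bV=\bL\bR+\cO(\delta_n)$, and
writes the remainder as a small $r\times r$ matrix times $\bY$. In doing so it replaces
$(\bV-\bL\bR)^\T\bX$ by $(\bV-\bL\bR)^\T\bL\bL^\T\bX$, which drops the noise outside the
column space of $\Lam$. When $\bX$ has rank $p$, the resulting identity would force $\bV$
and $\Lam$ to have the same column space. Theorem~\ref{thm_PCs} bounds the whole
remainder.
\end{remark}

\subsection{Theoretical guarantees of the deflation varimax}

For $0<\nu<\mu<1$, the admissible initial points for the $i$th column of $\Ab$ are
\[
\mathcal I_i(\mu,\nu)=\Bigl\{q\in\Sp^r:\ |\bar A_i^\T q|\ge\mu,\quad
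|\bar A_i^\T q|-\max_{j\ne i}|\bar A_j^\T q|\ge\nu\Bigr\}.
\]

\begin{theorem}\label{thm_col}
Let $0<\gamma\le1/\kappa$, and suppose that, for a small enough $c$,
\begin{equation}\label{cond}
\eta_n+\delta_n\le c\,\mu^2\nu .
\end{equation}
With probability at least $1-1/n$, the following holds for all $i$ and all
$q^{(0)}\in\mathcal I_i(\mu,\nu)$. The iterates \eqref{PGD} satisfy
\[
\bigl\|q^{(\ell)}-{\rm sign}(\bar A_i^\T q^{(0)})\,\bar A_i\bigr\|_2\lesssim\delta_n
\qquad\text{for all }\ 
\ell\ge\ell_n:={C\over\gamma}\Bigl({\log(2/\nu)\over\mu^2}+\log{1\over\delta_n}\Bigr),
\]
and hence so does each of their limit points.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_col}.
\end{proof}

The event does not depend on $q^{(0)}$, so the initial point may depend on the data in any
way. In particular it may be a stationary point of the criterion, which \eqref{PGD} leaves
fixed. Thus every stationary point in $\mathcal I_i(1/\sqrt3,\,C(\eta_n+\delta_n))$ lies
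within $C\delta_n$ of $\pm\bar A_i$. This is the landscape result
\cite[Theorem 2]{BHJZ}, with its PCA and noise terms replaced by their bound $\delta_n$.
Here it is a consequence of the convergence theorem rather than a step towards it.

\subsection{Theoretical guarantees on estimating the loading matrix}

We can now state the main theorem.

\begin{theorem}\label{thm_main}
Under the conditions of Theorem~\ref{thm_col}, the following holds with probability at
least $1-1/n$. Suppose that the $r$ initial points lie, in some order, in
$\mathcal I_1(\mu,\nu),\dots,\mathcal I_r(\mu,\nu)$. Let each run return a limit point, or
any iterate with $\ell\ge\ell_n$. Then, for a signed permutation matrix $\bP$,
\[
\|\check{\bQ}-\Ab\bP\|_F\lesssim(\omega_n+\epsilon^2)\sqrt r,\qquad
\|\widehat{\Lam}-\Lam\bP\|_F\lesssim(\omega_n+\epsilon^2)\sqrt r .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app_main}.
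\end{proof}

\begin{remark}[Recovering the original statements]\label{rem_same}
Theorems 3--5 of \cite{BHJZ} assume, up to constants, that
$\eta_n+\delta_n\le c\mu\nu^2$ and $\gamma\le c/\kappa$. This implies our conditions. They
are phrased with the matrix $\bR^\T\bA$ of Remark~\ref{rem_PCs} in place of $\Ab$, which
makes no difference. Indeed, Theorem~\ref{thm_PCs} gives
\[
\bD^{1/2}\Ab=\bV^\T\bB\Ab=(\bR^\T\bS\bR)(\bR^\T\bA)+\cO(\delta_n).
\]
The polar factor $(\bM\bM^\T)^{-1/2}\bM$ is Lipschitz in operator norm on matrices with
singular values in $[c_\Lambda/2,2]$, so $\Ab=\bR^\T\bA+\cO(\delta_n)$. Exchanging the two
matrices at worst halves $\mu$ and $\nu$, and changes only constants in the conclusions.
\end{remark}

\begin{remark}[Number of iterations]
Since $\nu\ge2\delta_n$, we have
$\ell_n\lesssim(\gamma\mu^2)^{-1}\log(n/\max\{r,\epsilon^2p\})$. This is the count in
\cite[Theorem 3]{BHJZ}, where the dependence of the constant on the step size and the
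initial point is left implicit. The factor $(\gamma\mu^2)^{-1}$ is necessary: by
Appendix~\ref{app_col}, a step raises $\|\Ab^\T q\|_\infty$ by at most $C\gamma\mu^3$
while this norm is below $2\mu$.
\end{remark}

\section{Improvement in the setting of structured noise}\label{sec_ext}

For $\Sig_E=\bI_p$ and $p>r$, the authors of \cite{BHJZ} remove the term $\epsilon^2$ by
two corrections. Let $\hat\tau$ be the average of $d_{r+1},\dots,d_p$. First, $\bD$ is
replaced by $\bD-\hat\tau\bI_r$ in the definition of $\bB$, and hence of $\bU$, $\Ab$ and
$\widehat{\Lam}$. Second, $g(q;\bU)$ in \eqref{PGD} is replaced by
\begin{equation}\label{corrected}
g(q;\bU)-(q^\T\Sh_Yq)\,\Sh_Yq,\qquad \Sh_Y=\bI_r+\hat\tau(\bB^\T\bB)^{-1}.
\end{equation}
The next result recovers \cite[Theorem 10]{BHJZ}, which inherits the condition
$\epsilon\le1$ from Theorem 9 there.

\begin{theorem}\label{thm_iso}
Let $\Sig_E=\bI_p$, $p>r$ and $\epsilon\le1$. For the corrected procedure,
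Theorems~\ref{thm_PCs}--\ref{thm_main} hold with $\omega_n$ in place of
$\delta_n=\omega_n+\epsilon^2$, in both the conditions and the conclusions.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_iso}.
\end{proof}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{ACS} O.~Al-Ghattas, J.~Chen and D.~Sanz-Alonso. Sharp concentration of simple
random tensors. arXiv:2502.16916, 2025.
\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M.~Kakade and M.~Telgarsky. Tensor
decompositions for learning latent variable models. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{AY1} A.~Auddy and M.~Yuan. Large dimensional independent component analysis:
statistical optimality and computational tractability. arXiv:2303.18156, 2023.
\bibitem{AY2} A.~Auddy and M.~Yuan. On spectral learning for odeco tensors: perturbation,
initialization, and algorithms. arXiv:2509.25126, 2025.
\bibitem{BHJZ} X.~Bing, X.~He, D.~Jin and Y.~Zhang. Optimal vintage factor analysis with
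deflation varimax. \emph{Ann. Statist.} 53(4):1639--1666, 2025. arXiv:2310.10545.
\bibitem{FLM} T.~Figiel, J.~Lindenstrauss and V.~D.~Milman. The dimension of almost
spherical sections of convex bodies. \emph{Acta Math.} 139, 1977.
\bibitem{GBW} D.~Gilboa, S.~Buchanan and J.~Wright. Efficient dictionary learning with
gradient descent. arXiv:1809.10313, 2018.
\bibitem{HO} A.~Hyv\"arinen and E.~Oja. A fast fixed-point algorithm for independent
component analysis. \emph{Neural Comput.} 9, 1997.
\bibitem{Kaiser} H.~F.~Kaiser. The varimax criterion for analytic rotation in factor
analysis. \emph{Psychometrika} 23, 1958.
\bibitem{KM} T.~G.~Kolda and J.~R.~Mayo. Shifted power method for computing tensor
eigenpairs. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.
\bibitem{Latala} R.~Lata{\l}a. Estimation of moments of sums of independent real random
variables. \emph{Ann. Probab.} 25, 1997.
\bibitem{LZZ} M.~L\"offler, A.~Y.~Zhang and H.~H.~Zhou. Optimality of spectral clustering
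in the Gaussian mixture model. \emph{Ann. Statist.} 49, 2021.
\bibitem{Paul} D.~Paul. Asymptotics of sample eigenstructure for a large dimensional
spiked covariance model. \emph{Statist. Sinica} 17, 2007.
\bibitem{RK} P.~A.~Regalia and E.~Kofidis. Monotonic convergence of fixed-point
algorithms for ICA. \emph{IEEE Trans. Neural Netw.} 14, 2003.
\bibitem{RZ} K.~Rohe and M.~Zeng. Vintage factor analysis with varimax performs
statistical inference. \emph{J. R. Stat. Soc. Ser. B} 85, 2023.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\end{thebibliography}
}

\appendix

\section{Analysis of the deflation varimax procedure}

\subsection{A deterministic analysis of the iterates}

Write $q_{-1}$ for the vector $q$ with its first coordinate removed.

\begin{lemma}\label{lem_iter}
Let $0<h\le1$ and $0<\nu<\mu<1$, and let $\alpha,\lambda>0$ satisfy
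$\alpha+2\lambda\le\mu^2\nu/128$. On $\Sp^r$, iterate the map
\[
q^+=P_{\Sp^r}\bigl(q+h\,[\bP_q^\perp q^{\circ3}+\xi(q)]\bigr),
\qquad\text{where}\quad\|\xi(q)\|_2\le\alpha+\lambda\|q-e_1\|_2,
\]
from a point with $q_1\ge\mu$ and $q_1-\|q_{-1}\|_\infty\ge\nu$. Then
$\|q^{(\ell)}-e_1\|_2\le9\alpha$ for all
$\ell\ge Ch^{-1}\{\mu^{-2}\log(2/\nu)+\log(1/\alpha)\}$.
\end{lemma}

\begin{proof}
The point $q^+$ is a positive multiple of $\beta q+q^{\circ3}+\xi(q)$, where
$\beta=1/h-\|q\|_4^4\in[0,1/h]$. Put
\[
a=q_1,\quad b=\|q_{-1}\|_\infty,\quad w=a(a^2-b^2),\quad x=\|\xi(q)\|_2,\quad
\rho_s=\|q_{-1}\|_s/a\quad(s=2,\infty).
\]
Let $\mathcal K$ be the set of unit vectors with $a>0$ and
$\rho_s\le\max\{\rho_s^{(0)},1/2\}$ for both $s$. On $\mathcal K$, each of
$a=(1+\rho_2^2)^{-1/2}$ and $1-\rho_\infty$ is at least half its initial value. Hence
$a\ge\mu/2$ and $a-b=a(1-\rho_\infty)\ge\nu/4$, so that $w\ge\mu^2\nu/16\ge8x$.

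Let $q\in\mathcal K$. The first coordinate of $\beta q+q^{\circ3}+\xi(q)$ is at least
$(\beta+a^2)a-x\ge(\beta+b^2)a+w/2>0$. The other coordinates have $\ell_s$ norm at most
$(\beta+b^2)a\rho_s+x$. Dividing gives
\begin{equation}\label{key}
\rho_s^+\le(1-\theta)\,\rho_s+\theta\,{2x\over w},\qquad
\theta={a^2-b^2\over2\beta+a^2+b^2}\in\Bigl[{h(a^2-b^2)\over3},\,1\Bigr].
\end{equation}

Since $2x/w\le1/4$, the iterates stay in $\mathcal K$. Moreover, a ratio $\rho_s\le1/2$
stays at most $1/2$, and a ratio $\rho_s>1/2$ drops by at least $\theta\rho_s/2$, where
$\theta\ge h\mu^2(1-\rho_\infty)/12$. So while $\rho_\infty>1/2$, each step multiplies
$1-\rho_\infty$, which is initially at least $\nu$, by at least $1+h\mu^2/48$. After that,
while $\rho_2>1/2$, each step multiplies $\rho_2\le1/\mu$ by at most $1-h\mu^2/48$. Both
ratios are therefore at most $1/2$ after $C\log(2/\nu)/(h\mu^2)$ steps.

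From then on $a^2\ge4/5$ and $b^2\le1/5$, so $w\ge1/2$ and $\theta\ge h/5$. Also
$\|q-e_1\|_2\le\rho_2$, because $\rho_2$ is the tangent of the angle between $q$ and
$e_1$. Hence $2x/w\le4\alpha+\rho_2/2$, and \eqref{key} becomes
\[
\rho_2^+-8\alpha\le(1-\theta/2)(\rho_2-8\alpha).
\]
After $10h^{-1}\log(1/\alpha)$ or more further steps, $\rho_2\le9\alpha$.
\end{proof}

\subsection{The gradient}

\begin{lemma}\label{lem_grad}
Let $\epsilon\le1$, $\eta_n\le1$ and $\omega_n\le\delta\le1$. With probability at least
$1-n^{-2}$,
\[
\bigl\|g(q;\bY+\Om)-\kappa q^{\circ3}-(q^\T\Sig_Yq)\,\Sig_Yq\bigr\|_2
\lesssim\delta+\eta_n\|q-v\|_2
\]
for all $q\in\Sp^r$, all $v\in\{\pm e_1,\dots,\pm e_r\}$ and all $\Om\in\R^{r\times n}$
with $\sup_{u\in\Sp^r}\|\Om^\T u\|_4\le\delta n^{1/4}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem_four} to $\bY$, and let $T$ be the $4$-linear form defined there. For
a unit vector $u$, the number $u^\T\{g(q;\bY+\Om)-g(q;\bY)\}$ expands into $15$ averages
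over $t$ of products of four linear forms in $Y_t$ or $\Omega_t$. Each product contains
$\Omega_t$ at least once. By H\"older's inequality, $g(q;\bY+\Om)=g(q;\bY)+\cO(\delta)$.

Fourth cumulants add over independent summands and vanish for Gaussians, so
$\EE(q^\T Y_1)^4=3\kappa\|q\|_4^4+3(q^\T\Sig_Yq)^2$ for all $q\in\R^r$. Differentiating
gives $\EE g(q;\bY)=\kappa q^{\circ3}+(q^\T\Sig_Yq)\Sig_Yq$.

Finally, $g(q;\bY)-\EE g(q;\bY)=T(q,q,q,\cdot)/3$. Changing one argument at a time,
\[
\|T(q,q,q,\cdot)\|_2\le\|T(v,v,v,\cdot)\|_2+3\|T\|\,\|q-v\|_2
\lesssim\sqrt{r\log n\over n}+\eta_n\|q-v\|_2,
\]
because the $r$ coordinates of $T(v,v,v,\cdot)$ are entries of $T$ up to sign.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_col}: recovery of one column}\label{app_col}

\begin{proof}
Work on the events of Theorem~\ref{thm_PCs} and of Lemma~\ref{lem_grad} with
$\delta=C\delta_n$. They fail with probability at most $6n^{-2}\le1/n$, as \eqref{cond}
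forces $n\ge6$. Since $\Ab$ is orthogonal, the points $\Ab^\T q^{(\ell)}$ follow
\eqref{PGD} with the data $\Ab^\T\bU=\bY+\Om$. This is the map of Lemma~\ref{lem_iter}
with
\[
h=\gamma\kappa,\qquad
\xi(q)=\bP_q^\perp\bigl\{\kappa^{-1}g(q;\bY+\Om)-q^{\circ3}\bigr\}.
\]
Take $v={\rm sign}(\bar A_i^\T q^{(0)})e_i$. Since
$\bP_q^\perp\Sig_Yq=\cO(\epsilon^2)$, Lemma~\ref{lem_grad} gives
$\|\xi(q)\|_2\le C\delta_n+C\eta_n\|q-v\|_2$. After a signed permutation of the
coordinates, $v=e_1$. By \eqref{cond}, Lemma~\ref{lem_iter} applies with
$\alpha=C\delta_n$ and $\lambda=C\eta_n$.
\end{proof}

\section{Proofs of the results on the principal components and the loading matrix}

\subsection{Proof of Theorem~\ref{thm_PCs}: the principal components}\label{app_PCs}

\begin{proof}
{\bf Step 1: the sample covariance.} Write $\bE=\epsilon\Sig_E^{1/2}\bG_0$, where $\bG_0$
has i.i.d.\ standard Gaussian entries. Given $\bZ$, the matrix $\bG_0\bZ^\T$ has the law
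of $\bG_1(\bZ\bZ^\T)^{1/2}$, where $\bG_1$ is a $p\times r$ standard Gaussian matrix.
Apply Lemma~\ref{lem_cov} to $\bZ$, $\bG_0$ and $\bG_1$. For the last, it gives
$\|\bG_1\|_\op^2\lesssim p\log n$. As $\epsilon\le1$ and $\omega_n\le1$, the matrices
$\bZ\bZ^\T/n-\bI_r$, $\bE\bE^\T/n-\epsilon^2\Sig_E$ and $\bE\bZ^\T/n$ are all
$\cO(\omega_n)$ with probability at least $1-3n^{-2}$. On this event,
\begin{equation}\label{cov}
\Sh=\Lam\Lam^\T+\epsilon^2\Sig_E+\cO(\omega_n),\qquad \|\bX\|_\op\lesssim\sqrt n .
\end{equation}
Being a best rank $r$ approximation, $\bB\bB^\T$ is at least as close to $\Sh$ as
$\Lam\Lam^\T$ is. Therefore
\begin{equation}\label{BB}
\bB\bB^\T=\Lam\Lam^\T+\cO(\delta_n).
\end{equation}

{\bf Step 2: alignment.} Let $\bH=(\Lam^+\bB)^\T$. By \eqref{BB},
\[
\bB\bH=\bB\bB^\T(\Lam^+)^\T=\Lam+\cO(\delta_n),\qquad
\bH^\T\bH=\Lam^+\bB\bH=\bI_r+\cO(\delta_n).
\]
The second relation gives $\bH=\Ab+\cO(\delta_n)$, and the first then gives
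$\bB\Ab=\Lam+\cO(\delta_n)$. Next,
\[
\Om=\Gam\bX,\qquad\text{where}\quad\Gam=(\bB\Ab)^+-\Lam^+ .
\]
The map $\bM\mapsto(\bM^\T\bM)^{-1}\bM^\T$ is Lipschitz on matrices with singular values
in $[c_\Lambda/2,2]$. Hence $\Gam=\cO(\delta_n)$ and
$\|\Om\|_\op\lesssim\delta_n\sqrt n$.

{\bf Step 3: from $\ell_2$ to $\ell_4$.} Call a subspace of $\R^n$ \emph{flat} if
$\|y\|_4\le Cn^{-1/4}\|y\|_2$ for all its elements $y$. It remains to show that
$\row(\Om)$ is flat with probability at least $1-2n^{-2}$. In this step we do not
condition on the event of Step 1.

Stack $\bZ$ and an independent $r\times n$ standard Gaussian matrix $\bG$ into
$\bW\in\R^{2r\times n}$. By Lemmas~\ref{lem_four} and \ref{lem_cov}, with probability at
least $1-2n^{-2}$ we have $\|\bW^\T u\|_4\lesssim n^{1/4}$ and
$\|\bW^\T u\|_2^2\ge n/2$ for all unit $u$, so that $\row(\bW)$ is flat.

Given $(\bZ,\bE)$, draw $\Th$ from the Haar measure on the orthogonal $n\times n$ matrices
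with $\bZ\Th=\bZ$. The matrix $\bE$ is independent of $(\bZ,\Th)$ and has i.i.d.\ centered
Gaussian columns. So $\bX\Th=\Lam\bZ+\bE\Th$ has the law of $\bX$. The matrix $\Gam$ is a
function of $\bX\bX^\T$, which this rotation leaves unchanged. Hence $\Om\Th$ has the law
of $\Om$.

Since $n\ge2r$, we can choose from $(\bZ,\bE)$ an $r$-dimensional subspace
$\mathcal S\perp\row(\bZ)$ with $\row(\Om)\subseteq\row(\bZ)+\mathcal S$. Then
\[
\row(\Om\Th)\subseteq\row(\bZ)+\Th^\T\mathcal S .
\]
Given $(\bZ,\bE)$, the space $\Th^\T\mathcal S$ is uniformly distributed among the
$r$-dimensional subspaces of $\row(\bZ)^\perp$. So is the projection of $\row(\bG)$ onto
$\row(\bZ)^\perp$. The right side of the inclusion thus has the law of $\row(\bW)$.
Subspaces of a flat space are flat, so $\row(\Om\Th)$, and therefore $\row(\Om)$, is flat
with probability at least $1-2n^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}: the rotation and the loading matrix}
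\label{app_main}

\begin{proof}
Work on the event of Appendix~\ref{app_col}. Summing the squared errors of the $r$ columns
gives $\|\widehat{\bQ}-\Ab\bP\|_F\lesssim\delta_n\sqrt r$ for a signed permutation matrix
$\bP$. As $\Ab\bP$ is orthogonal, the definition of $\check{\bQ}$ gives
$\|\check{\bQ}-\Ab\bP\|_F\le2\|\widehat{\bQ}-\Ab\bP\|_F$. By Theorem~\ref{thm_PCs},
$\bB=\Lam\Ab^\T+\cO(\delta_n)$, and so $\|\bB\|_\op=1+\cO(\delta_n)$. Both terms in
\[
\widehat{\Lam}-\Lam\bP=\bigl(\bB/\|\bB\|_\op-\Lam\Ab^\T\bigr)\check{\bQ}
+\Lam\Ab^\T(\check{\bQ}-\Ab\bP)
\]
therefore have Frobenius norm at most $C\delta_n\sqrt r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_iso}: isotropic noise}\label{app_iso}

\begin{proof}
Display \eqref{cov} used only $\epsilon\le1$ and $\omega_n\le1$. With Weyl's inequality,
it gives $d_j=\epsilon^2+\cO(\omega_n)$ for $j>r$. Hence
$\hat\tau=\epsilon^2+\cO(\omega_n)$, and the corrected $\bB$ satisfies
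\[
\bB\bB^\T=\Sh-\hat\tau\bI_p+\cO(\omega_n)=\Lam\Lam^\T+\cO(\omega_n).
\]
This $\bB$ is still a function of $\bX\bX^\T$, so Steps 2 and 3 of Appendix~\ref{app_PCs}
apply with $\omega_n$ in place of $\delta_n$. In particular
$\bB\Ab=\Lam+\cO(\omega_n)$, which gives
\[
\Ab^\T\Sh_Y\Ab=\bI_r+\epsilon^2(\Lam^\T\Lam)^{-1}+\cO(\omega_n)=\Sig_Y+\cO(\omega_n).
\]
After rotation by $\Ab^\T$, the correction in \eqref{corrected} thus cancels the term
$(q^\T\Sig_Yq)\Sig_Yq$ of Lemma~\ref{lem_grad} up to $\cO(\omega_n)$.
Appendices~\ref{app_col} and \ref{app_main} now apply with $\omega_n$ in place of
$\delta_n$.
\end{proof}

\section{Concentration inequalities}

Here a random vector $W$ is called sub-Gaussian if $(\EE|u^\T W|^k)^{1/k}\le C\sqrt k$ for
all unit $u$ and all $k\ge1$. This covers $Z$, standard Gaussian vectors, their
concatenation, and the columns of $\bY$ when $\epsilon\le1$.

\begin{lemma}\label{lem_four}
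Let $\bW\in\R^{d\times n}$ have i.i.d.\ sub-Gaussian columns, with $d\le2r$ and
$\eta_n\le1$. Define
\[
T(u_1,u_2,u_3,u_4)={1\over n}\sum_{t=1}^n
\Bigl\{\prod_{i=1}^4u_i^\T W_t-\EE\prod_{i=1}^4u_i^\T W_t\Bigr\},
\]
and let $\|T\|$ be the supremum of $|T|$ over unit vectors. With probability at least
$1-n^{-2}$,
\[
\max_{i,j,k,l}|T(e_i,e_j,e_k,e_l)|\lesssim\sqrt{\log n\over n},\qquad
\|T\|\lesssim\eta_n,\qquad \sup_{u\in\Sp^d}\|\bW^\T u\|_4\lesssim n^{1/4}.
\]
\end{lemma}

\begin{proof}
Fix four unit vectors and call the summands $\zeta_t$. They are i.i.d.\ and centered, and
H\"older's inequality gives $\EE|\zeta_t|^j\le(Cj^2)^j\le(Ce^2)^j(j!)^2$. For even $m$,
\[
\EE\Bigl(\sum_t\zeta_t\Bigr)^m
=m!\sum_{k\le m/2}\binom nk\sum_{\substack{j_1+\dots+j_k=m\\ j_i\ge2}}\ 
\prod_{i=1}^k{\EE\zeta_1^{j_i}\over j_i!}
\le(Cm)^m\max_{0\le k\le m/2}\Bigl({n\over m}\Bigr)^km^{m-2k}.
\]
We used $\binom nk\le n^k/k!\le e^m(n/m)^k$, the bound $j!\le2m^{j-2}$ for $2\le j\le m$,
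and the fact that $m$ has fewer than $2^m$ compositions. The maximum is attained at $k=0$
or $k=m/2$. By Markov's inequality,
\begin{equation}\label{scalar}
\mathbb P\Bigl\{|T(u_1,u_2,u_3,u_4)|>C\bigl(\sqrt{m/n}+m^2/n\bigr)\Bigr\}\le e^{-m}.
\end{equation}
For the first claim, take $m$ of order $\log n$ and a union bound over the
$d^4\le16n^2$ entries. For the second, take a $1/8$-net of $\Sp^d$ with at most $17^d$
points. By multilinearity, $\|T\|$ is at most twice the maximum of $|T|$ over quadruples
from the net. A union bound in \eqref{scalar}, with $m$ of order $r+\log n$, gives
\[
\|T\|\lesssim\sqrt{r+\log n\over n}+{r^2+\log^2n\over n}\lesssim\eta_n .
\]
The third claim follows from $\|\bW^\T u\|_4^4/n\le\EE(u^\T W_1)^4+\|T\|$.
\end{proof}

The last lemma is the standard bound for sample covariance matrices
\cite[Theorem 4.6.1 and its proof]{Vershynin}, with the deviation parameter there set to
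$\sqrt{3\log n}$.

\begin{lemma}\label{lem_cov}
Let $\bW\in\R^{d\times m}$ have i.i.d.\ centered sub-Gaussian columns with covariance
$\bI_d$. With probability at least $1-n^{-2}$,
\[
\|\bW\bW^\T-m\bI_d\|_\op\lesssim\sqrt{md\log n}+d\log n .
\]
\end{lemma}

\end{document}
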